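# Community Detection in Dynamic Networks: Sharp Thresholds When Links Have Unknown Ages

Claude

*Autonomous unpublished manuscript*

**Abstract**—When links persist while nodes change community, each observed link reflects the communities at an unknown moment of the past. This paper determines when two drifting communities can be detected from such data. The first part treats sparse networks with any link lifetime distribution and any finite schedule of snapshots. Weak recovery is possible if and only if an explicit operator has norm greater than one, and it is then possible in polynomial time. For one snapshot of the Markov stochastic block model (SBM), the threshold is determined by the first zero of a $q$-Bessel function and lies strictly below the value predicted in the literature. The second part establishes two further effects of persistence. One snapshot of growing degree reveals past communities exactly, to a depth that we determine up to an additive constant. Also, community-dependent lifetimes can push the threshold below the Kesten–Stigum bound by an unbounded factor, even with two symmetric communities.

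**Index Terms**—Community detection, dynamic stochastic block model, edge persistence, Kesten–Stigum bound, correlation inequalities, network archaeology.

## 1 Introduction

Links often outlive the circumstances that created them. A friendship graph collected today contains ties formed at school, at a first job, and last month, usually without dates. Such a graph is a superposition of block models, one for each past assignment of nodes to communities. Further snapshots date a link only to the interval between two observations.

Barucca et al. [2] studied a model with persistent links and moving communities, and predicted a detectability threshold for one snapshot. Moghaddam and Nosratinia [1], whose paper is our starting point, studied exact recovery from two consecutive snapshots under the same edge dynamics. They also noted the lack of formal phase transition results for persistent edges. Both works summarize old links by effective edge probabilities given one label vector. Old links are not independent given one label vector, however, because all links of a node depend on its one hidden history. This paper keeps that dependence and finds the resulting limits.

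### 1.1 Contribution

The main result, Theorems 1 and 2, is the exact weak recovery threshold for undated links. It covers geometric and heavy-tailed lifetimes, single or irregularly spaced snapshots, aggregation over windows, and noisy timestamps. At and below the threshold, the communities cannot be estimated at any time. Above it, the communities at every fixed time, past or present, can be estimated efficiently. Three further results follow.

- Theorem 3 gives the single-snapshot threshold in closed form. It confirms that, in this setting, link persistence hurts and node persistence helps. It also shows that the prediction of [2] overstates the required signal, by a factor that can approach four.
- Theorem 4 finds how many past community assignments one snapshot determines exactly.
- Theorem 5 shows that the one hypothesis of Theorem 1 cannot be dropped. If labels flip with probability $\epsilon$ and lifetimes depend on the communities, the critical degree can be of order $\sqrt{\epsilon^{-1}\ln(1/\epsilon)}$ while the Kesten–Stigum degree is of order $1/\epsilon$.

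The main difficulty is the converse. With undated links, the labels at one time in a candidate solution can imitate the true labels at another time. The overlap is therefore an infinite matrix whose entries may have either sign. We control it through a new inequality for bilinear forms in two Markov chains (Lemma 2).

### 1.2 Related Works

The threshold of the static two-community SBM was predicted in [6] and proved in [7], [8], [9]. For moving communities and *dated* links, thresholds were predicted by Ghasemian et al. [3] and Dall'Amico et al. [4], and analyzed at large degree by Yang, Lin and Sen [5]. To handle persistence in a full sequence of snapshots, [2] and [4] delete repeated edges. This does not date the links of a single snapshot or of widely spaced ones. Temporal or labeled edges with *fixed* communities are treated in [10], [11], [12]. Network archaeology [21], [22] reconstructs the growth of a graph, whereas we reconstruct past labels.

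Our threshold is an instance of the generalized Kesten–Stigum bound for planted models (see [13]). That bound is often not tight when there are many hidden types [14], and here the types are entire histories. Our converse is related to the second moment method of [14]. Lemma 2 is a bilinear counterpart of Newman's Gaussian bound for ferromagnets [15], and its proof uses his covariance comparison [16]. The algorithm adapts the self-avoiding walks and projection of Hopkins and Steurer [18] to matrix weights, with color coding [19] and Nesterov's rounding [20]. For one snapshot with bounded lifetimes, spectral methods such as [12] already reach the Kesten–Stigum bound.

## 2 Edge Evolving Models

Each of $n$ nodes has a label $g_i(t)\in\{\pm1\}$ at every integer time $t\le0$. The label sequences are independent, symmetric, stationary Markov chains with $\mathbb E[g_i(t)g_i(t-1)]=\rho\in(0,1]$. We index time by its lag $k\ge0$ and write $x_{ik}=g_i(-k)$. The history $x_i=(x_{ik})_{k\ge0}$ has law $\mu$. Put $X=(x_1,\dots,x_n)$, $\boldsymbol g_k=(x_{ik})_{i\le n}$ and $\mathbf Z_k=\boldsymbol g_k\boldsymbol g_k^\top$. All model parameters are known.

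An estimator $\hat{\boldsymbol g}\in\{\pm1\}^n$ *weakly recovers* $\boldsymbol g_k$ if $\liminf_n\mathbb E(\hat{\boldsymbol g}^\top\boldsymbol g_k/n)^2>0$. Weak recovery is *impossible* if this expectation tends to zero for every estimator.

### 2.1 Markov SBM Graphs

We use the edge dynamics of [1], [2], run from the infinite past. At each step, each pair is independently refreshed with probability $\eta$, and keeps its state with probability $\xi=1-\eta$. A refreshed pair receives an edge with probability $p=a\omega/n$ if its current labels agree and $q=b\omega/n$ otherwise. Here $a>b>0$ are fixed, and $\omega=1$ except in Theorem 4. Given $X$, the snapshot $\mathbf A$ at time zero has independent edges, with

$$\mathbb P(A_{ij}=1\mid X)=\frac{p+q}2+\frac{p-q}2\sum_{k\ge0}w_kx_{ik}x_{jk},\qquad w_k=\eta\xi^k. \tag{1}$$

We write $\theta=(a-b)^2/(2(a+b))$, so that the static threshold is $\theta=1$.

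### 2.2 Multi-observation Models

More generally, each pair shows a pattern $S_{ij}\in\mathcal S\cup\{0\}$. The set $\mathcal S$ is fixed and finite, and $0$ means that no link was seen. Given $X$, the patterns are independent. The law of $S_{ij}$ is a symmetric function of $(x_i,x_j)$, the same for all pairs, and uniformly in the histories

$$\mathbb P(S_{ij}=s\mid X)=\frac1n\sum_{k\ge0}\big(a_{sk}\mathbb 1_{\{x_{ik}=x_{jk}\}}+b_{sk}\mathbb 1_{\{x_{ik}\ne x_{jk}\}}\big)+O(n^{-2}) \tag{2}$$

for $s\in\mathcal S$. The summable rates $a_{sk},b_{sk}\ge0$ count links that are born at lag $k$ and produce pattern $s$. Thus the fate of a link may depend arbitrarily on whether its endpoints agreed at its birth. The case $\rho=1$ is the sparse version of the multi-observation model of [1]. Define

$$d_s=\sum_k\frac{a_{sk}+b_{sk}}2,\quad \beta_{sk}=\frac{a_{sk}-b_{sk}}2,\quad \psi_s(x,y)=\sum_k\beta_{sk}x_ky_k,\quad C_{kl}=\sum_s\frac{\beta_{sk}\beta_{sl}}{d_s}.$$

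Sums over $s$ run over patterns with $d_s>0$. The main term of (2) is $(d_s+\psi_s(x_i,x_j))/n$, with $|\psi_s|\le d_s$. The matrix $C$ is absolutely summable, and it is diagonal when links are dated.

Call the model *coherent* if $C_{kl}\ge0$ for all $k,l$. This holds whenever labels affect the birth rate of links but not their lifetime or observation, since then $a_{sk}=a\pi_{sk}$ and $b_{sk}=b\pi_{sk}$ for some $\pi_{sk}\ge0$.

For example, observe the Markov SBM at lags $0=\tau_1<\dots<\tau_T$, and put $\tau_{T+1}=\infty$. Two different refreshes of a pair both produce observed edges with probability $O(n^{-2})$. Hence (2) holds, with $\pi_{sk}$ the probability that a refresh at lag $k$ is displayed by exactly the snapshots in $s$. Summing over the patterns with a given oldest snapshot gives

$$C_{kl}=\theta\,\frac{w_{k-\tau_m}w_{l-\tau_m}}{1-\xi^{\tau_{m+1}-\tau_m}}\quad\text{if }\tau_m\le k,l<\tau_{m+1}, \tag{3}$$

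and $C_{kl}=0$ when $k$ and $l$ lie in different intervals.

## 3 Community Detection from Undated Links

### 3.1 Multi-observation Model

Let $\chi_k\in L^2(\mu)$ be the function $x\mapsto x_k$, so that $\langle\chi_k,\chi_l\rangle=\rho^{|k-l|}$. For a vector $f$, let $[f]$ denote the operator $h\mapsto\langle f,h\rangle f$. Define

$$\mathcal T=\sum_{k,l}C_{kl}\,[\chi_k\otimes\chi_l],\qquad \kappa=\|\mathcal T\|. \tag{4}$$

Equivalently, $\kappa$ is the spectral radius of the matrix $C_{kl}\,\rho^{|k-k'|+|l-l'|}$, with rows $(k,l)$ and columns $(k',l')$.

Our estimator forms a matrix $\mathbf P$ of weighted path counts, defined in Appendix B, and solves the semidefinite program

$$\check{\mathbf Z}=\arg\min_{\mathbf Z}\ \|\mathbf Z-\mathbf P\|_F\quad\text{s.t.}\quad\mathbf Z\succeq0,\quad Z_{ii}=1\ \text{for all } i. \tag{5}$$

It outputs the signs of a centered Gaussian vector with covariance $\check{\mathbf Z}$.

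**Theorem 1** (Necessary Condition)**.** *If the model (2) is coherent and $\kappa\le1$, then weak recovery of $\boldsymbol g_k$ is impossible for every $k$.*

*Proof.* Given in Appendix A. □

**Theorem 2** (Sufficient Condition)**.** *If $\kappa>1$, a randomized polynomial-time algorithm weakly recovers $\boldsymbol g_k$ for some $k$. If the model is also coherent, this holds for every fixed $k$.*

*Proof.* Given in Appendix B. □

**Remark 1.** *Together with (3), these theorems settle weak recovery in the Markov SBM for every finite schedule, including the two consecutive snapshots of [1].*

### 3.2 Markov SBM Graphs

Now suppose that only $\mathbf A$ is observed, and that $\rho,\eta\in(0,1)$. Let $z_1$ be the smallest positive zero of the $q$-Bessel series (with base $\xi$)

$$F(z)=\sum_{m\ge0}(-z)^m\prod_{j=1}^m\frac{\eta(1-\rho^2)\xi^{j-1}}{(1-\xi^j)(1-\rho^2\xi^{j-1})}. \tag{6}$$

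**Theorem 3.** *Let $\omega=1$. For every $k$, weak recovery of $\boldsymbol g_k$ from $\mathbf A$ is possible in polynomial time if $\theta>z_1^2$, and is impossible if $\theta\le z_1^2$. The threshold is nonincreasing in $\eta$ and in $\rho$, and*

$$z_1^2<\Big(\max_{\tau\ge0}\sum_kw_k\rho^{2|k-\tau|}\Big)^{-2}. \tag{7}$$

*If $\eta\to0$ with $1-\rho^2=\nu\eta$, then $z_1\to j_{\nu-1}^2/(4\nu)$, where $j_{\nu-1}$ is the first positive zero of the Bessel function $J_{\nu-1}$.*

*Proof.* Given in Appendix C. □

**Remark 2.** *The right side of (7) is the single-snapshot detectability line of [2]. It uses the best single lag, whereas the true threshold combines all lags.*

**Theorem 4** (Exact Recovery of the Past)**.** *There are constants $0<c_1<c_2$, depending only on $a,b,\rho,\eta$, with the following property. Let $\omega=\omega_n\le n/(2a)$ and $k=k_n$.*

1. *If $\omega\xi^{2k}\le c_1\ln n$, every estimator based on $\mathbf A$ equals $\pm\boldsymbol g_k$ with probability $o(1)$.*
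2. *If $\omega\xi^{2k}\ge c_2\ln n$, a polynomial-time algorithm recovers $(\boldsymbol g_0,\dots,\boldsymbol g_k)$ from $\mathbf A$, up to one common sign, with probability $1-o(1)$.*

*Proof.* Given in Appendix D. □

**Remark 3.** *For $\omega\ge c_2\ln n$, one snapshot thus determines the last $\frac12\log_{1/\xi}(\omega/\ln n)+O(1)$ assignments. If edges were dated, those of age $k$ would form a static SBM with degree of order $\omega\xi^k$, and twice this depth could be reached.*

### 3.3 Community-dependent Lifetimes

Suppose that pairs within a community form links at rate $d/(2n)$ per step, and that these links last two steps. Pairs in different communities form links at rate $d/n$, and these last one step. One snapshot is an instance of (2) with a single pattern and

$$a_0=a_1=d/2,\qquad b_0=d,\qquad b_1=0. \tag{8}$$

This model is not coherent. With flip probability $\epsilon=(1-\rho)/2$, it has $\kappa=d\epsilon(1-\epsilon)/4$.

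**Theorem 5.** *Let $\epsilon>0$ be sufficiently small, and put $d_*=\sqrt{\epsilon^{-1}\ln(1/\epsilon)}$. In the model (8), weak recovery of every $\boldsymbol g_k$ is impossible if $d\le2d_*$. Weak recovery of $\boldsymbol g_0$ is possible if $60d_*\le d\le1/\epsilon$. In particular, it is possible for arbitrarily small $\kappa$.*

*Proof.* Given in Appendix E. □

**Remark 4.** *The estimator in Theorem 5 is not efficient. The snapshot is a four-type SBM with equal expected degrees and Kesten–Stigum bound $\kappa=1$. The low-degree lower bounds of [23] are therefore evidence that this regime is computationally hard. We do not prove hardness.*

## 4 Numerical Results

Table 1 evaluates the continuous-time limit in Theorem 3. There $\nu/4$ is the expected number of label changes of a node during one link lifetime. In this limit the right side of (7) becomes $((\nu+1)/2)^{2\nu/(\nu-1)}$. The entries are values of these formulas, not simulations.

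TABLE 1. Critical value of $\theta$ for one snapshot

| $\nu$ | 0.5 | 1 | 2 | 5 | 10 | $\nu\to\infty$ |
|---|---|---|---|---|---|---|
| Exact threshold | 1.52 | 2.09 | 3.37 | 8.29 | 19.9 | $\sim\nu^2/16$ |
| Prediction of [2] | 1.78 | 2.72 | 5.06 | 15.6 | 44.2 | $\sim\nu^2/4$ |

## 5 Conclusion

For two drifting communities and coherent link dynamics, one operator norm decides detectability under every finite sampling schedule, and there is no computational gap. Persistent links raise the single-snapshot threshold, but they also store a recoverable record of past communities. Without coherence, the threshold can lie far below the Kesten–Stigum bound. Our results do not cover more than two communities, a number of snapshots growing with $n$, or links whose survival responds to label changes after their birth.

## Appendix A: Proof of Theorem 1

Let $G$ be the whole observation, with law $\mathbb P_G$. Given $G$, draw $X'$ from the posterior independently of $X$, and set $Q_{kl}=n^{-1}\sum_ix_{ik}x'_{il}$. With $m^k_{ij}=\mathbb E[x_{ik}x_{jk}\mid G]$, we have $\mathbb EQ_{kl}^2=n^{-2}\sum_{i,j}\mathbb E[m^k_{ij}m^l_{ij}]$. For every estimator, Cauchy–Schwarz gives

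$$\max\big\{\mathbb EQ_{kl}^2,\ \mathbb EQ_{lk}^2,\ \mathbb E(\hat{\boldsymbol g}^\top\boldsymbol g_k/n)^2\big\}\le(\mathbb EQ_{kk}^2)^{1/2}. \tag{9}$$

The matrix $Q$ lies in a countable product of copies of $[-1,1]$, which is compact and metrizable. For an absolutely summable matrix $M$, define

$$\Psi_M(x)=\ln\int e^{x^\top My}\mu(dy),\qquad\Psi(M)=\int\Psi_M\,d\mu,$$

$$R(Q)=\sup_M\{\langle M,Q\rangle-\Psi(M)\},\qquad\mathcal E(Q)=\frac12\sum_{k,l}C_{kl}Q_{kl}^2.$$

Let $\mathbb P_0$ be the law of i.i.d. patterns with probability $d_s/n+n^{-2}$ for each $s\in\mathcal S$. The next two lemmas do not assume coherence.

**Lemma 1.** *Along any subsequence on which $Q$ converges in law to a limit $Q^*$,*

$$\mathbb ER(Q^*)+\limsup\frac1nD(\mathbb P_G\|\mathbb P_0)\le\mathbb E\,\mathcal E(Q^*).$$

*Proof.* Put $\Lambda(X,X')=\sum_G\mathbb P(G|X)\mathbb P(G|X')/\mathbb P_0(G)$. This is a product over pairs. By (2), the factor of the pair $ij$ is

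$$1+\frac1n\sum_s\frac{\psi_s(x_i,x_j)\psi_s(x_i',x_j')}{d_s}+O(n^{-2}).$$

Hence $\ln\Lambda\le n\mathcal E(Q)+O(1)$.

For a finite set $\mathcal N$ of summable matrices, let

$$H(X,X')=\max_{M\in\mathcal N}\sum_i\big(x_i^\top Mx_i'-\Psi_M(x_i)\big)-\ln|\mathcal N|.$$

Then $\int e^H\,d\mu^{\otimes2n}\le1$. The triple $(X,X',G)$ has density $\mathbb P(G|X)\mathbb P(G|X')/\mathbb P_G(G)$ with respect to $\mu^{\otimes2n}$ times counting measure. Therefore

$$\mathbb E\Big[\frac{e^H}{\Lambda}\,\frac{\mathbb P_G(G)}{\mathbb P_0(G)}\Big]\le1.$$

Jensen's inequality gives $\mathbb EH+D(\mathbb P_G\|\mathbb P_0)\le n\,\mathbb E\,\mathcal E(Q)+O(1)$.

The variables $\Psi_M(x_i)$ are bounded and i.i.d., so

$$\mathbb EH/n=\mathbb E\max_{M\in\mathcal N}\{\langle M,Q\rangle-\Psi(M)\}+o(1).$$

This maximum and $\mathcal E$ are continuous in $Q$, so we may pass to the limit. Finally, let $\mathcal N\ni0$ increase to a countable dense subset of $\ell^1$. Since $\Psi$ is 1-Lipschitz on $\ell^1$, monotone convergence completes the proof. □

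**Lemma 2.** *For every summable $M\ne0$,*

$$\Psi(M)<\frac12\Big\|\sum_{k,l}|M_{kl}|\,\chi_k\otimes\chi_l\Big\|^2. \tag{10}$$

*Proof.* First let $M$ have finite support. For functions of $x$, write $f\ll\bar f$ if $|f(x')-f(x)|\le\bar f(x')-\bar f(x)$ whenever $x\le x'$ coordinatewise. This relation is preserved by sums. If $\phi$ is $L$-Lipschitz, it implies $\phi(f)\ll L\bar f$.

The law $\mu$ is a ferromagnetic Ising chain, so nondecreasing functions have nonnegative covariance by the FKG inequality [17]. Suppose that $f\ll\bar f$ and $h\ll\bar h$, and that all four functions are odd, hence centered. The functions $\bar f\pm f$ and $\bar h\pm h$ are nondecreasing. Adding $\mathbb E(\bar f+f)(\bar h-h)\ge0$ and $\mathbb E(\bar f-f)(\bar h+h)\ge0$ gives

$$\mathbb E[fh]\le\mathbb E[\bar f\bar h]. \tag{11}$$

Put $h_l=\sum_kM_{kl}x_k$ and $\bar h_l=\sum_k|M_{kl}|x_k$, so that $h_l\ll\bar h_l$. Let $\tanh u_l$ be the mean of $y_l$ when $\mu(dy)$ is tilted by $\exp(\sum_{j<l}h_jy_j)$. The Markov property gives

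$$u_0=0,\qquad u_{l+1}=\phi(u_l+h_l),\qquad\phi(t)=\operatorname{artanh}(\rho\tanh t).$$

The function $\phi$ is odd and $\rho$-Lipschitz. By induction, $u_l$ is odd in $x$ and $u_l\ll\sum_{j<l}\rho^{l-j}\bar h_j$. Adding the fields one at a time,

$$\Psi_M(x)=\sum_l\ln(\cosh h_l+\tanh u_l\sinh h_l)\le\sum_l\big(\ln\cosh h_l+\tanh h_l\tanh u_l\big).$$

By (11),

$$\mathbb Eh_l^2\le\mathbb E\bar h_l^2,\qquad\mathbb E[\tanh h_l\tanh u_l]\le\sum_{j<l}\rho^{l-j}\,\mathbb E[\bar h_l\bar h_j].$$

Thus $\delta_l=\frac12\mathbb E\bar h_l^2-\mathbb E\ln\cosh h_l$ is nonnegative, and for every $l_0$,

$$\Psi(M)\le\frac12\sum_{j,l}\rho^{|l-j|}\,\mathbb E[\bar h_l\bar h_j]-\delta_{l_0}.$$

The first term is the right side of (10). This bound and $\mathbb Eh_l^2\le\mathbb E\bar h_l^2$ extend to summable $M$ by truncation. Choose a nonzero column $l_0$. Then $\delta_{l_0}>0$, because $\mathbb E\bar h_{l_0}^2>0$ and $\ln\cosh t<t^2/2$ for $t\ne0$. □

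Taking $M$ with the single entry $Q_{kl}$ shows that

$$R(Q)\ge Q_{kl}^2/2\quad\text{for all }k,l. \tag{12}$$

Now assume coherence and $\kappa\le1$. Let $\Gamma$ map a square-summable array $(z_{kl})$ to $\sum\sqrt{C_{kl}}\,z_{kl}\,\chi_k\otimes\chi_l$. Then $\Gamma\Gamma^*=\mathcal T$, so $\|\Gamma\|^2=\kappa$.

If $\mathcal E(Q)>0$, take $M_{kl}=C_{kl}Q_{kl}$. The vector in (10) is $\Gamma z$ with $z_{kl}=\sqrt{C_{kl}}|Q_{kl}|$, so $\Psi(M)<\kappa\,\mathcal E(Q)$. Since $\langle M,Q\rangle=2\mathcal E(Q)$, we obtain $R(Q)>\mathcal E(Q)$. If $\mathcal E(Q)=0$ and $Q\ne0$, the same strict inequality follows from (12).

Lemma 1 now forces every subsequential limit $Q^*$ to vanish almost surely. Hence $\mathbb EQ_{kk}^2\to0$, and (9) proves Theorem 1.

## Appendix B: Proof of Theorem 2

Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}(\chi_0,\dots,\chi_r)$. Put $K_s=\sum_k\beta_{sk}[\chi_k]$ and $B_s=\Pi K_s\Pi/d_s$, viewed as a symmetric matrix on $V$. Define

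$$\mathcal T'=\sum_sK_s\otimes B_s=\sum_{k,l}C_{kl}[\chi_k\otimes\Pi\chi_l].$$

Since $C$ is summable, $\mathcal T'\to\mathcal T$ in norm as $r\to\infty$. Fix $r$ with $\lambda=\|\mathcal T'\|>1$. Let $\ell=O(\ln n)$ be the least even integer with $\lambda^\ell\ge n$. Below, $c,c_0,c',c''$ are positive constants independent of $n$.

An eigenvector of $\mathcal T'$ with eigenvalue $\pm\lambda$ has nonzero inner product with some $\chi_{k_0}\otimes v$, where $v=\Pi\chi_{l_0}$. Therefore, for $k=k_0$,

$$\langle\chi_k\otimes v,\ \mathcal T'^{\,\ell}(\chi_k\otimes v)\rangle\ge c\lambda^\ell. \tag{13}$$

We have $\Pi\chi_l=\rho^{l-r}\chi_r$ for $l>r$. In a coherent model, the left side of (13) therefore expands into nonnegative terms. Replacing $k_0$ by $k$ multiplies each term by at least $\rho^{2|k-k_0|}$, so (13) then holds for every fixed $k$. Fix any $k$ satisfying (13).

Set $B_s=0$ if $s=0$ or $d_s=0$, and let

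$$Y_{ij}=nB_{S_{ij}}-\sum_sd_sB_s.$$

Its conditional mean is the bounded kernel $\sum_s\psi_s(x_i,x_j)B_s+O(1/n)$. This kernel defines an operator $\mathcal T_n$ on $L^2(\mu)\otimes V$ with $\|\mathcal T_n-\mathcal T'\|=O(1/n)$.

**Lemma 3.** *Let $Y$ be the ordered product of the $Y_{ij}$ along a self-avoiding path with $m\le\ell$ edges. Conditionally on the histories of its two endpoints, $\|\mathbb EY\|_F\le c\lambda^m$ and $\mathbb E\|Y\|_F^2\le c(n\lambda)^m$.*

*Proof.* The conditional mean is the kernel of $\mathcal T_n^m$. Bound its first and last factors uniformly, and the others in operator norm. This proves the first claim.

For $H\succeq0$, (2) gives

$$\mathbb E[Y_{ij}HY_{ij}\mid X]\preceq\Phi_{x_i,x_j}(H):=n\sum_s\big(d_s+\psi_s(x_i,x_j)\big)B_sHB_s+c\operatorname{tr}(H)I.$$

These maps preserve the semidefinite order. So $\mathbb E[\|Y\|_F^2\mid X]$ is at most the trace of their composition along the path, applied to $I$.

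Let $\Phi$ be the same map with $\psi_s$ removed. Then $\Phi_{x,y}(H)\preceq2\Phi(H)$ and $\int\Phi_{x,y}\,\mu(dx)=\Phi$. Bound the first edge by $2\Phi$, and then average the interior histories in order. This gives the bound $2\operatorname{tr}\Phi^m(I)$. The map $H\mapsto\sum_sd_sB_sHB_s$ is the compression of $\mathcal T'$ to $V\otimes V$. Hence $\|\Phi\|\le n\lambda+O(1)$, and the second claim follows. □

For $i\ne j$, there are $N\sim n^{\ell-1}$ self-avoiding paths $\gamma=(i_0,\dots,i_\ell)$ from $i$ to $j$ in the complete graph. Define

$$Y_\gamma=v^\top Y_{i_0i_1}\cdots Y_{i_{\ell-1}i_\ell}v,\qquad W_{ij}=\frac1{N\lambda^\ell}\sum_\gamma Y_\gamma.$$

The expectation $\mathbb E[Y_\gamma x_{ik}x_{jk}]$ is the left side of (13) with $\mathcal T_n$ in place of $\mathcal T'$. Since $\|\mathcal T_n^\ell-\mathcal T'^{\,\ell}\|=o(\lambda^\ell)$, we get $\mathbb E[W_{ij}x_{ik}x_{jk}]\ge c'$.

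**Lemma 4.** $\sum_{\gamma,\gamma'}|\mathbb E\,Y_\gamma Y_{\gamma'}|=O(N^2\lambda^{2\ell})$.

*Proof.* The terms $\gamma=\gamma'$ contribute $O(N(n\lambda)^\ell)$, which suffices because $\lambda^\ell\ge n$.

For $\gamma\ne\gamma'$, suppose that the graph of common vertices and edges has $h$ edges and $t$ components. The nodes $i$ and $j$ lie in different components, so $t\ge2$. Cut both paths at the ends of the components, and condition on the histories there. Distinct segments then have independent products. Expand in matrix entries. Apply the first bound of Lemma 3 to unshared segments and the second to shared segments, whichever way they are traversed. This gives

$$|\mathbb E\,Y_\gamma Y_{\gamma'}|\le c_0^t\,\lambda^{2(\ell-h)}(n\lambda)^h.$$

Given $\gamma,h,t$, the common initial segment has at most $h+1$ choices. Each of the $t-2$ interior components has at most $\ell^3$ choices: two ordered ends in $\gamma$, and a position in $\gamma'$. The common final segment is then determined, and $\ell+1-h-t$ vertices of $\gamma'$ remain free. The total is at most

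$$Nn^{\ell-1}\lambda^{2\ell}c_0^2\sum_{h\ge0}(h+1)\lambda^{-h}\sum_{t\ge2}(c_0\ell^3/n)^{t-2}=O(N^2\lambda^{2\ell}).\qquad\square$$

To obtain polynomial time, color the nodes independently and uniformly with $\ell-1$ colors. The interior nodes of a path have distinct colors with probability $\pi\ge e^{-\ell}$. Dynamic programming over sets of colors sums $Y_\gamma$ over these paths in time $2^\ell n^{O(1)}$. Average over $\lceil1/\pi\rceil$ independent colorings and divide by $\pi$. Each path receives a nonnegative weight, independent of the data, with mean one and second moment at most two. By Lemma 4, the resulting statistic $\tilde W_{ij}$ satisfies

$$\mathbb E[\tilde W_{ij}x_{ik}x_{jk}]\ge c',\qquad\mathbb E\tilde W_{ij}^2\le c''.$$

Set $P_{ij}=(c'/c'')\tilde W_{ij}$, $P_{ii}=1$ and $\delta=c'^2/c''$. Then $\mathbb E\|\mathbf P-\mathbf Z_k\|_F^2\le(1-\delta)n^2$. The program (5) projects onto a convex set containing $\mathbf Z_k$, so $\check{\mathbf Z}$ satisfies the same bound. Expanding the square gives $\mathbb E\langle\check{\mathbf Z},\mathbf Z_k\rangle_F\ge\delta n^2/2$.

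Gaussian rounding gives $\mathbb E[\hat{\boldsymbol g}\hat{\boldsymbol g}^\top\mid\check{\mathbf Z}]=\frac2\pi\arcsin\check{\mathbf Z}$, where the arcsine is entrywise and $\pi$ now has its usual meaning. The Schur product theorem gives $\arcsin\check{\mathbf Z}\succeq\check{\mathbf Z}$. Hence $\mathbb E(\hat{\boldsymbol g}^\top\boldsymbol g_k/n)^2\ge\delta/\pi$, which proves Theorem 2.

## Appendix C: Proof of Theorem 3

Let $K=\sum_kw_k[\chi_k]$, a positive operator of trace one. By (3), $\mathcal T=\theta K\otimes K$, so $\kappa=\theta\|K\|^2$. Also, $1/\|K\|$ is the smallest positive zero of

$$\det(I-zK)=\sum_{m\ge0}(-z)^m\sum_{k_1<\dots<k_m}\ \prod_{i=1}^mw_{k_i}\prod_{i=1}^{m-1}\big(1-\rho^{2(k_{i+1}-k_i)}\big).$$

The last product is the determinant of $(\rho^{|k_i-k_j|})$. Summing over $k_1$ and the gaps, the inner sum for $m\ge1$ equals

$$\frac{\eta^m}{1-\xi^m}\prod_{j=1}^{m-1}\Big(\frac{\xi^j}{1-\xi^j}-\frac{\rho^2\xi^j}{1-\rho^2\xi^j}\Big).$$

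This is the product in (6), so Theorems 1 and 2 give the threshold.

The norm of $K$ equals that of the matrix $(\sqrt{w_kw_l}\,\rho^{|k-l|})$, and so is nondecreasing in $\rho$. For $\xi'>\xi$, the ratio of the generating functions of the two weight sequences is

$$\frac{1-\xi'}{1-\xi}\Big(1+\frac{(\xi'-\xi)z}{1-\xi'z}\Big),$$

which is a probability generating function. The operator for $\xi'$ is therefore a convex combination of the shifts $\sum_kw_k[\chi_{k+j}]$. Each shift has norm $\|K\|$ by stationarity, which proves monotonicity in $\eta$.

The sum in (7) is $\langle\chi_\tau,K\chi_\tau\rangle$. It tends to zero as $\tau\to\infty$, so its maximum is attained. The function $K\chi_\tau$ depends on every coordinate and $\mu$ has full support, so $\chi_\tau$ is not an eigenvector. This proves (7).

In the stated limit, the $j$th factor in (6) tends to $\nu/(j(\nu+j-1))$. The $m$th coefficient is at most $1/m!$ in absolute value because $\operatorname{tr}K=1$. Hence $F$ converges locally uniformly to a constant multiple of $(\nu z)^{(1-\nu)/2}J_{\nu-1}(2\sqrt{\nu z})$. All zeros of $F$ are positive, so Hurwitz's theorem gives the limit of $z_1$.

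## Appendix D: Proof of Theorem 4

*Part 1.* Fix a set $H$ of $\lceil n^{1/3}\rceil$ nodes, and reveal all labels except $x_{ik}$ for $i\in H$. This also fixes the global sign. The hidden labels are conditionally independent, and each takes either value with probability at least $(1-\rho)^2/4$.

All probabilities in (1) lie in $[q,p]\subset(0,1/2]$. Reversing or deleting the $k$th term changes an edge law by $O(\omega\xi^{2k}/n)$ in $\chi^2$-divergence. Delete this term for the pairs inside $H$. By Pinsker's inequality, the joint law changes by $o(1)$ in total variation.

What remains is a collection of $|H|$ independent binary tests. Each has Bhattacharyya coefficient $\exp(-O(\omega\xi^{2k}))\ge n^{-1/8}$ if $c_1$ is small. The error of a test is at least a constant times the square of this coefficient. All tests therefore succeed with probability at most $(1-cn^{-1/4})^{|H|}=o(1)$.

*Part 2.* Split the nodes into halves $U$ and $U'$, and put $\langle f,h\rangle_U=|U|^{-1}\sum_{i\in U}f_ih_i$. We recover $\boldsymbol g_j$ for $j=0,\dots,k$ in order, where $k=O(\ln n)$. It suffices to bound the error of stage $j$ when it is given the true earlier vectors. A common sign on these vectors only changes the sign of its output.

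Define, with the diagonal set to zero,

$$\mathbf W_j=\frac2{|U|(p-q)\xi^j}\Big(\mathbf A-\frac{p+q}2\mathbf 1\mathbf 1^\top-\frac{p-q}2\sum_{l<j}w_l\mathbf Z_l\Big).$$

Let $\hat K_j$ be its $U\times U$ block. Off the diagonal, the conditional mean of this block is the matrix of the operator

$$\bar K_jf=\sum_lw_l\langle\boldsymbol g_{j+l},f\rangle_U\,\boldsymbol g_{j+l}.$$

For independent edges of probability $O(\omega/n)$ with $\omega\ge\ln n$, the centered adjacency matrix has norm $O(\sqrt\omega)$ with high probability [24, Theorem 5.2]. Together with Hoeffding's inequality, this gives with high probability

$$\max_{j\le k}\|\hat K_j-\bar K_j\|=o(1),\qquad\max_{l,l'\le n}\big|\langle\boldsymbol g_l,\boldsymbol g_{l'}\rangle_U-\rho^{|l-l'|}\big|=o(1). \tag{14}$$

This event depends only on $X$ and the edges inside $U$. Put

$$f^*=\frac{\chi_0-\rho\chi_1}{\eta(1-\rho^2)},\qquad\boldsymbol f_j=\frac{\boldsymbol g_j-\rho\boldsymbol g_{j+1}}{\eta(1-\rho^2)}.$$

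Both are bounded pointwise by $B=1/(\eta(1-\rho))$. Since $\langle f^*,\chi_l\rangle=\mathbb 1_{\{l=0\}}/\eta$, we have $Kf^*=\chi_0$, with $K$ as in Appendix C.

**Lemma 5.** *For each fixed $\delta'>0$, one can compute from $\hat K_0$, in polynomial time, a vector $\boldsymbol h$ with $\min_\pm\|\boldsymbol h\pm\boldsymbol g_0\|_U\le\delta'$ with high probability.*

*Proof.* For a small constant $\delta$, output $\boldsymbol h=\hat K_0f$ for any $f$ satisfying

$$\|f\|_U\le B,\qquad\langle f,\hat K_0f\rangle_U\le1/\eta+\delta,\qquad\big\||\hat K_0f|-\mathbf 1\big\|_U\le\delta. \tag{15}$$

By (14), $\boldsymbol f_0$ satisfies (15) with $o(1)$ in place of $\delta$. Since $\operatorname{tr}\bar K_0=1$, at most $2/\tau$ eigenvalues of $\hat K_0$ exceed a fixed $\tau>0$ in modulus. Projecting $\boldsymbol f_0$ onto their eigenspace changes $\hat K_0\boldsymbol f_0$ by at most $\tau B$. For small $\tau$, a $\tau$-net of the radius-$B$ ball in that space thus contains a solution. The net has bounded size and can be searched.

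For any solution, put $\alpha_l=w_l\langle\boldsymbol g_l,f\rangle_U$. Then $\boldsymbol h$ is within $o(1)$ of $\sum_l\alpha_l\boldsymbol g_l$. The sequence $\alpha$ lies in the $\ell^1$-compact set $\{|\alpha_l|\le Bw_l\}$, on which the law of large numbers holds uniformly. Hence

$$\sum_l\alpha_l^2/w_l\le1/\eta+2\delta,\qquad\Big\|\,\Big|\sum_l\alpha_l\chi_l\Big|-1\Big\|_{L^2(\mu)}\le2\delta.$$

At $\delta=0$, the second condition and full support give $|\sum\alpha_lx_l|=1$ for all $x$. Maximizing over $x$ gives $\|\alpha\|_1=1$, and averaging the square over uniform signs gives $\|\alpha\|_2=1$. So $\alpha$ has one nonzero entry, equal to $\pm1$. The first condition places it at $l=0$. By compactness, a small enough $\delta$ gives the claim. □

Let $\varphi(z)=(1-(1-z^2)^L)/z$, a polynomial with $\varphi(0)=0$. Then $\varphi(K)\chi_0=f^*-(I-K^2)^Lf^*$. The operator $K$ is injective on the closed span of the $\chi_l$, and $0\preceq K\preceq I$. We may therefore fix $L$ with $\|\varphi(K)\chi_0-f^*\|\le1/8$.

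The square of this norm is an absolutely convergent series in the inner products $\langle\chi_l,\chi_{l'}\rangle$. So (14) gives $\|\varphi(\hat K_j)\boldsymbol g_j-\boldsymbol f_j\|_U\le1/8+o(1)$, uniformly in $j\le k$.

For $j\ge1$, take $\boldsymbol h=\boldsymbol g_{j-1}/\rho$. By (14), $\|\hat K_j(\boldsymbol h-\boldsymbol g_j)\|_U=o(1)$. For $j=0$, take $\boldsymbol h$ from Lemma 5 with a small $\delta'$, and choose its sign for the analysis. In both cases

$$\|\varphi(\hat K_j)\boldsymbol h-\boldsymbol f_j\|_U\le1/4.$$

Clip the entries of $\varphi(\hat K_j)\boldsymbol h$ to $[-B,B]$, which preserves this bound, and call the result $\hat f$. Label each $i\in U'$ by the sign of $\sum_{i'\in U}(\mathbf W_j)_{ii'}\hat f_{i'}$.

Condition on $X$ and the edges inside $U$. The mean of this statistic is $\sum_lw_lx_{i,j+l}\langle\boldsymbol g_{j+l},\hat f\rangle_U$, which is within $1/4+o(1)$ of $x_{ij}$. Its centered summands are independent and of size $O(1/(\omega\xi^j))$, with total variance $O(1/(\omega\xi^{2j}))$. By Bernstein's inequality, its sign is wrong with probability at most $2\exp(-c\,\omega\xi^{2j})\le2n^{-2}$ if $c_2$ is large.

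Repeat with $U$ and $U'$ exchanged. At stage zero, orient the labels obtained on $U$ so that they correlate positively with $\boldsymbol h$. This makes the two halves share one sign. A union bound over nodes and stages completes the proof.

## Appendix E: Proof of Theorem 5

Here $\beta_1=-\beta_0=d/4$. The operator $[\chi_1]-[\chi_0]$ has norm $\sqrt{1-\rho^2}$, which gives the stated $\kappa$.

Put $u=(x_0+x_1)/2$, $v=(x_1-x_0)/2$ and $L=\ln(1/\epsilon)$. Then $v\ne0$ with probability $\epsilon$, and $\psi(x_i,x_j)=\frac d2(u_iv_j+v_iu_j)$. Let $q_{uv}=n^{-1}\sum_iu_iv_i'$, and define $q_{uu},q_{vu},q_{vv}$ likewise. These are linear functions of $Q$, and

$$\mathcal E(Q)=\frac d{32}\big(Q_{00}^2+Q_{11}^2-Q_{01}^2-Q_{10}^2\big)=\frac d4\big(q_{uu}q_{vv}+q_{uv}q_{vu}\big).$$

Both $X$ and $X'$ have law $\mu^{\otimes n}$. So in every subsequential limit, $|q_{uv}|,|q_{vu}|,|q_{vv}|\le\epsilon$.

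For $f,h\in\{u,v\}$, choose $M$ with $x^\top My=tf(x)h(y)$. Then

$$\Psi(M)=\mu(f\ne0)\ln\big(1+\mu(h\ne0)(\cosh t-1)\big).$$

In the four cases, take $t=q_{uu}$, $q_{uv}/(2\epsilon)$, $q_{vu}/(2\epsilon)$ and $Lq_{vv}/\epsilon$. Use $\ln\cosh t\le t^2/2$, together with $\cosh s-1\le s^2$ and $\cosh(Ls)-1\le s^2/\epsilon$ for $|s|\le1$. Every limit then satisfies

$$R(Q^*)\ge\max\Big\{\frac{q_{uu}^2}2,\ \frac{q_{uv}^2}{4\epsilon},\ \frac{q_{vu}^2}{4\epsilon},\ \frac{(L-1)q_{vv}^2}\epsilon\Big\}. \tag{16}$$

*Impossibility.* By (16),

$$\mathcal E(Q^*)\le\frac d4\Big(\sqrt{\frac{2\epsilon}{L-1}}+4\epsilon\Big)R(Q^*).$$

For $d\le2d_*$ and small $\epsilon$, the coefficient is less than one. Lemma 1 shows that $\mathbb ER(Q^*)$ is finite, and hence that it is zero. Now (12) and (9) apply.

*Possibility.* Let $60d_*\le d\le1/\epsilon$. We first show that $D(\mathbb P_G\|\mathbb P_0)\ge cn$.

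Let $\mathcal V$ consist of the vectors in $\{0,\pm1\}^n$ in which each sign occurs $\epsilon n/2\pm n^{2/3}$ times. Then $|\mathcal V|\le(2e/\epsilon)^{\epsilon n}e^{o(n)}$. Fix $\boldsymbol v\in\mathcal V$ and a node $j$ outside its support. If $j$ has exactly two neighbors in the support, let $T_j(\boldsymbol v)$ be the product of their entries. Otherwise let $T_j(\boldsymbol v)=0$. Put $\zeta=e^{-d\epsilon}(d\epsilon)^2/2$, and let $\mathcal F$ be the event that $\sum_jT_j(\boldsymbol v)\ge(1-\epsilon)n\zeta/8$ for some $\boldsymbol v\in\mathcal V$.

The true $\boldsymbol v$ lies in $\mathcal V$ with high probability. Given $X$, its statistics $T_j$ are independent. The numbers of positive and negative neighbors of $j$ are asymptotically independent Poisson variables with means $\frac{d\epsilon}2(1\pm u_j/2)$. Thus $\mathbb E[T_j\mid X]=\zeta/4+o(1)$, and $\mathbb P_G(\mathcal F)\to1$.

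Under $\mathbb P_0$, for each $\boldsymbol v$, the $T_j$ are independent and take each of the values $\pm1$ with probability $\zeta/2+o(1)$. A Chernoff bound with parameter $1/16$ and a union bound give

$$\frac1n\ln\mathbb P_0(\mathcal F)\le\epsilon\ln\frac{2e}\epsilon-\frac{(1-\epsilon)\zeta}{256}+o(1)\le\epsilon\ln\frac{2e}\epsilon-\frac{(d\epsilon)^2}{1024e}+o(1).$$

The limit on the right is negative for small $\epsilon$, because $d^2\epsilon\ge3600L$ and $1024e<2784$. Hence

$$D(\mathbb P_G\|\mathbb P_0)\ge\mathbb P_G(\mathcal F)\ln\frac1{\mathbb P_0(\mathcal F)}-\ln2\ge cn.$$

Suppose that $\mathbb EQ_{00}^2\to0$ along a subsequence. By (9), every further limit has $Q^*_{00}=Q^*_{01}=Q^*_{10}=0$, so $Q^*_{11}=4q_{vv}$. Then (16) and $d\le1/\epsilon$ give $\mathcal E(Q^*)=\frac d2q_{vv}^2\le R(Q^*)$. This contradicts Lemma 1. Therefore $\liminf\mathbb EQ_{00}^2>0$, which says that a posterior sample weakly recovers $\boldsymbol g_0$.
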